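# Unbiased Importance Sampling with Convex Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling with unequal support (US) is unbiased given that some sample lands in the support of the target distribution. However, its output can leave the range of the observed values, and its variance depends on a control variate that must be guessed. We construct an estimator that removes both defects whenever the importance weights have a finite bound, $W$. It is a convex combination of the observed values, it is exactly unbiased given that it answers, and it answers with the largest probability that these properties allow. For any $d$-dimensional space of control variates that contains the importance weight, and outcomes in $[0,1]$, its standard deviation from $n$ samples exceeds that of the best control variate by at most $O(W\sqrt d/n)$. We show that this remainder has the optimal order, even among biased estimators, and that bounded weights are necessary. We close by applying the results to the diabetes treatment problem used to evaluate US.

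## Introduction

Many problems in machine learning require the mean of a function under a *target distribution*, although the data come from a different *sampling distribution*. In off-policy evaluation, for example, one may want the success probability of a new treatment policy, given records of an old one. Ideally the estimate would be unbiased, would lie between zero and one, and would have low variance.

The usual estimators provide only some of these properties. *Importance sampling* (IS) is unbiased but can leave the range of the data. *Weighted importance sampling* (WIS) stays in that range but is biased. Thomas and Brunskill (2017) introduced *importance sampling with unequal support* (US), which uses the known probability that a sample lands in the target's support. Their main result is that US is unbiased given that at least one sample lands there, with a variance that is often far below that of IS. They also report that WIS has lower variance when the target is far from uniform.

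Other work obtains the variance of the best control variate, which is asymptotically no larger than that of WIS (Hesterberg, 1995; Jeunen and Gupta, 2026). Sample splitting does so without bias (Avramidis and Wilson, 1993), but it does not preserve the range. The empirical likelihood estimators of Tan (2010) and Kallus and Uehara (2019) do so while preserving the range, but they are biased and their variance guarantees are asymptotic. The tension between unbiasedness and range preservation is an old one (Hoeffding, 1984).

We show that all three properties can be had at once. Our estimator, *convex unbiased importance sampling* (CU), may decline to answer, just as US does when no sample is informative. It declines as rarely as possible. If the importance weights are bounded above and away from zero on the target's support, then for all large $n$ it answers exactly when US does. Up to a remainder of optimal order, it is as accurate as US with the best possible control variate, and with richer control variates it attains the efficiency bound. To our knowledge, no earlier estimator based on a fixed i.i.d. sample combines these guarantees.

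The main new tool is a normalization theorem. It converts unbiased weights whose sum is close to one into nonnegative weights whose sum is exactly one, and it introduces no bias.

## Problem Setting and Importance Sampling

Let $f$ and $g$ be the target and sampling densities, with supports $F\subseteq G$. We write $f(S)$ and $g(S)$ for the probabilities of a set $S$. We observe i.i.d. samples $X_1,\dots,X_n$ from $g$ and the values $h(X_i)$ of an unknown function, and we wish to estimate $\theta:=\mathbf E_f[h(X)]$. Let $w:=f/g$. Unless stated otherwise, $w\le W<\infty$.

Unmarked expectations are under $g$, and $\|\cdot\|$ is the $L^2$ norm. For a function $y$, let $\bar y:=\frac1n\sum_i y(X_i)$, so that $\mathrm{IS}=\overline{wh}$ and $\mathrm{WIS}=\overline{wh}/\bar w$. The letter $K$ denotes a universal constant whose value may change between occurrences.

Fix a set $C$ with $F\subseteq C\subseteq G$.[^1] Let $c:=g(C)$, let $k$ be the number of samples in $C$, and let $\rho:=\Pr(k>0)=1-(1-c)^n$. With a constant control variate $t$, the US estimator is

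$$\mathrm{US}_t:=t+\frac ck\sum_{i=1}^n w(X_i)\big(h(X_i)-t\big).$$

Let $v(t):=\mathrm{Var}\big(w(X)(h(X)-t)\mid X\in C\big)$. Thomas and Brunskill (2017, Theorems 4 and 8) prove that

$$\mathbf E[\mathrm{US}_t\mid k>0]=\theta,\qquad \mathrm{Var}(\mathrm{US}_t\mid k>0)=c^2v(t)\,\mathbf E[k^{-1}\mid k>0].\tag{1}$$

More generally, let $\mathcal V\subseteq L^2(g)$ be a $d$-dimensional space of known functions with $w\in\mathcal V$, and define

$$D(h):=\min_{y\in\mathcal V}\|wh-y\|.$$

An oracle that knew the minimizing $y$ could report $\overline{wh-y}+\mathbf E[y]$, whose standard deviation is at most $D(h)/\sqrt n$. For $\mathcal V=\mathrm{span}\{w,\mathbf 1_C\}$ we have $D(h)^2=\min_t c\,v(t)$.

Every estimator in this paper answers on an event $A$ of positive probability. This event may depend on the samples and on auxiliary randomness, but not on $h$. A *convex rule* reports $\sum_i p_ih(X_i)$ on $A$, where the weights $p_i\ge0$ sum to one and do not depend on $h$. We call the rule *unbiased* if its mean given $A$ is $\theta$ for every $f$-integrable $h$.

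[^1]: Thomas and Brunskill require only that $fh$ vanish outside $C$. That case reduces to ours: replace $f$ by $f\mathbf 1_C/f(C)$ and multiply the estimate by $f(C)$.

## An Illustrative Example

Let $g$ be uniform on $[0,2]$, let $f(x)=x+\frac12$ on $C=F=[0,1]$, and let $n=3$. If $h\equiv1$, then $\mathrm{US}_0$ is the average of $X_i+\frac12$ over the samples in $F$. Half of its answers therefore exceed every observed value. WIS avoids this, but it is biased, because the expected weight it gives to a sample is a strictly concave function of $w$.

Consider instead the following rule. Sort the $k$ samples in $F$ in increasing order, and give them the weights

$$(1)\ \text{ if }k=1,\qquad \left(\tfrac1{16},\tfrac{15}{16}\right)\ \text{ if }k=2,\qquad \left(\tfrac1{24},\tfrac8{24},\tfrac{15}{24}\right)\ \text{ if }k=3.$$

Given $k=1$, its mean is $\int_0^1h(x)\,\mathrm dx$. Given $k=2$ or $k=3$, the densities of uniform order statistics show that its mean is $\int_0^1(\frac18+\frac74x)h(x)\,\mathrm dx$. Since $\Pr(k=1\mid k>0)=\frac37$ and

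$$\tfrac37+\tfrac47\left(\tfrac18+\tfrac74x\right)=f(x),$$

this convex rule is unbiased given $k>0$. The bias that is forced when $k=1$ is cancelled on the other data sets. Our general construction uses the same idea while also controlling the variance.

## Convex Unbiased Importance Sampling

We first describe a simple baseline that needs only $W$. Draw independent uniform variables $U_i$ on $[0,1]$, and let $\tau$ be the first index with $U_\tau<w(X_\tau)/W$. If $\tau\le n$, report WIS computed from $X_\tau,\dots,X_n$. We call this *anchored WIS* (AW). It combines rejection sampling with the device of Lahiri (1951) and Midzuno (1952), in which one exact draw makes a ratio estimator unbiased. The same identity underlies the method of Cardoso et al. (2022).

When $w=W$ on $C=F$, AW equals US. In general, however, it answers less often than necessary, and its variance can exceed that of US.

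CU has three ingredients, which are defined fully in the supplemental document.

1. Factors $\gamma_i\in[0.99,1.01]$ adjust the IS weights so that they imitate the best control variate in $\mathcal V$, for all $h$ at once.
2. On an event of probability exponentially small in $n/W$, CU uses a fallback rule, supplied by Theorem 1 below.
3. Outside that event, CU answers with a fixed probability $\lambda$ and uses the weights
$$p_i=q_i\Big(1+s(X_i)-\sum_jq_js(X_j)\Big),\qquad q_i=\frac{u(X_i)\gamma_i}{\sum_ju(X_j)\gamma_j}.\tag{2}$$

The function $u\le w$ is the part of the target that the fallback rule leaves uncovered. The function $s$ solves a linear equation that cancels the bias of normalization. Neither depends on $h$. When $n/W$ is below a universal constant, CU uses only the fallback rule.

## Theoretical Analysis of CU

We start with two results that follow from classical ideas, and then state the main theorem. All proofs are in the supplemental document. Define

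$$\rho^*:=\inf_{S:\,f(S)>0}\frac{1-(1-g(S))^n}{f(S)}.$$

**Theorem 1.**

*(a) Suppose that an estimator, linear or not, takes values in $[0,1]$ and is unbiased given $A$ for every $h$ with values in $[0,1]$. Then $\Pr(A)\le\rho^*$. If $w$ is essentially unbounded, then $\rho^*=0$ and no such estimator exists.*

*(b) If $w\le W$, then $1-(1-1/W)^n\le\rho^*\le\rho$, and some unbiased convex rule has $\Pr(A)=\rho^*$.*

*(c) Let $C=F$, let $w_-\le w\le W$ on $F$ with $0<w_-<W$, and let $x_0:=(1-cw_-)/(W-w_-)$. If $1-(1-x_0)^n\ge\rho Wx_0$, then $\rho^*=\rho$. This condition holds for all large $n$.*

The identification of $\rho^*$ is essentially the theorem of Border (1991) on reduced-form auctions. Closely related subset conditions and softmax solutions appear in speculative decoding (Hu et al., 2025; Thomas and Pal, 2025). Those results concern the selection of one sample, and they give no variance bound that decreases with $n$.

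**Theorem 2.** *AW is an unbiased convex rule with $\Pr(A)=1-(1-1/W)^n$. For $0\le h\le1$,*

$$\mathrm{sd}(\mathrm{AW}\mid A)\le\sqrt{c\,v(\theta)/n}+2W/n.$$

Our main result improves both the answer probability and the variance.

**Theorem 3.** *There is a universal constant $K$ with the following property. For all $f,g$ with $w\le W$, all $n\ge1$, and every $d$-dimensional space $\mathcal V\ni w$, there is an unbiased convex rule, CU, such that $\Pr(A)=\rho^*$ and, for every $h$ with $0\le h\le1$,*

$$\mathrm{sd}(\mathrm{CU}\mid A)\le\frac{D(h)}{\sqrt n}+K\frac{W\sqrt d}{n}.\tag{3}$$

The theorem needs no lower bound on $w$, and the functions in $\mathcal V$ need only be square integrable. Since the weights sum to one, it extends to every bounded $h$ by rescaling. The next result compares it directly with (1).

**Corollary 1.** *With $\mathcal V=\mathrm{span}\{w,\mathbf 1_C\}$ and $0\le h\le1$,*

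$$\mathrm{sd}(\mathrm{CU}\mid A)\le\min_{t\in\mathbb R}\mathrm{sd}(\mathrm{US}_t\mid k>0)+KW/n.\tag{4}$$

*If $\rho^*=\rho$, then $A=\{k>0\}$ almost surely. In all cases, $(\rho/\rho^*)\mathbf 1_A\mathrm{CU}$ is unbiased given $k>0$, and $\mathbf 1_A\mathrm{CU}/\rho^*$ is unbiased without conditioning. In these respective settings, both satisfy (3) and (4).*

Theorem 3 rests on the normalization theorem below. We call a family of functions $\gamma_1,\dots,\gamma_n$ of the samples *symmetric* if permuting the samples permutes the $\gamma_i$ in the same way. Let $\eta:=1/100$.

**Theorem 4.** *Let $\gamma_1,\dots,\gamma_n$ be symmetric, with $|\gamma_i-1|\le\eta$ and $\mathbf E[\gamma_i\mid X_i]=1$. Let $a_i:=w(X_i)\gamma_i/n$ and $\omega:=\|\sum_ia_i-1\|$. Then there is an unbiased convex rule with $\Pr(A)=\rho^*$ and*

$$\Big\|\mathbf 1_A\sum_{i=1}^n|p_i-a_i|\Big\|\le K\Big(\omega+\frac Wn\Big).$$

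We next examine the two terms of (3). US uses the known distribution of the statistic $\mathbf 1_C(X)$. CU can use the known distribution of any statistic that determines $w$, and it does so optimally.

**Theorem 5.** *Let $T=T(X)$ take values in a Euclidean space, and suppose that $w$ is a function of $T$. There is a sequence of CU rules, with weights and answer events that depend on the samples only through the $T(X_i)$, such that for every bounded $h$,*

$$n\,\mathrm{Var}(\mathrm{CU}\mid A)\to\mathbf E\big[w^2\,\mathrm{Var}(h\mid T)\big].$$

*Every unbiased weighting rule that depends on the samples in this way, even one with signed weights, has conditional variance at least $\Pr(A)\,\mathbf E[w^2\,\mathrm{Var}(h\mid T)]/n$.*

**Theorem 6.** *Let $d\ge2$, $W\ge2$ and $n\ge Wd$. There exist $f,g$ with $w\le W$, and a $d$-dimensional space $\mathcal V\ni w$, with the following property. For every estimator with $\Pr(A)\ge\frac12$, there is an $h$ with $0\le h\le1$ and $D(h)=0$ for which the root mean squared error given $A$ is at least $W\sqrt d/(16n)$.*

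Theorem 6 applies also to estimators that are biased, nonlinear, or not range preserving. Exact unbiasedness and convexity therefore cost at most a constant factor in the worst-case remainder. Table 1 summarizes the comparison.

| Estimator | Unbiased | Probability of conditioning event | Preserves range | Leading term of $n\cdot$variance |
|---|---|---|---|---|
| IS | Yes | $1$ | No | $\mathrm{Var}(wh)$ |
| $\mathrm{US}_t$ | Given $k>0$ | $\rho$ | No | $c\,v(t)$ |
| WIS | No | – | Yes | $c\,v(\theta)$ |
| Sample splitting | Yes | $1$ | No | $D(h)^2$ |
| Empirical likelihood | No | – | Yes | $D(h)^2$ |
| AW (Theorem 2) | Given $A$ | $1-(1-1/W)^n$ | Yes | $\le c\,v(\theta)$ |
| CU (Theorem 3) | Given $A$ | $\rho^*$ (optimal) | Yes | $\le D(h)^2$ |

Table 1: Properties of the estimators. Here $\mathcal V$ is spanned by the constants and the control variates in use.

### Application to Illustrative Example

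In the example, $w_-=1$, $W=3$ and $x_0=\frac14$, so Theorem 1(c) gives $\rho^*=\rho$ for all $n\ge5$. Divide $[0,1]$ into $d=\lceil n^{1/3}\rceil$ equal intervals, and let $\mathcal V$ be spanned by the restrictions of $w$ to these intervals. If $h$ is Lipschitz, then $D(h)=O(1/d)$, and (3) gives variance $O(n^{-5/3})$. By contrast, $\mathrm{US}_t$ has variance of order $1/n$ unless $v(t)=0$. The two estimators are unbiased given the same event.

## Application to Diabetes Treatment

Thomas and Brunskill (2017) evaluate insulin policies with two parameters, CR and CF, from about 30 days of data. The sampling distribution of CR is uniform on $[8.5,11]$. In their confidence interval experiment, the target is a normal distribution with mean $11$ and standard deviation $0.625$, truncated to $[10.375,11]$. The distribution of CF is unchanged. We do not repeat their simulations, but our theorems apply to this design directly.

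Here $c=\frac14$ and $2.8\le w\le4.7$ on $F$. Thus $x_0=3/19$ and $Wx_0<0.743<1-(16/19)^8$. By Theorem 1(c), with eight or more days of data CU answers exactly when US does. Its answer is conditionally unbiased and lies between the worst and best observed returns. Taking $T=(\mathrm{CR},\mathrm{CF})$ in Theorem 5 removes from the leading variance term all variation that these two parameters explain.

## Conclusion and Future Work

With bounded importance weights, an estimator can be conditionally unbiased, convex and efficient, while answering as often as possible. The variance bounds require bounded $h$, and we have not optimized the constant $K$, which is large. Unlike AW, CU requires the distribution of the weight and the control variates under $g$, and it is defined through integrals and limits. Fast algorithms for computing it, and sharp tail bounds, remain open.

# Supplemental Document

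Let $N:=n/W$, and note that $W\ge1$ and $\mathbf E[w^2]\le W$. Conditioning on the values of some samples means integrating out the others, so conditional expectations are defined pointwise. We use two standard inequalities (Boucheron et al., 2013).

- **Bernstein.** If $0\le y\le W$ and $\mathbf E[y]\le1$, then $\Pr(|\bar y-\mathbf E[y]|>t)\le2\exp\big(-Nt^2/(2+2t/3)\big)$.
- **Efron–Stein.** If $Z$ is a square integrable function of independent variables, and $Z_j$ is any function that does not depend on the $j$th of them, then $\mathrm{Var}(Z)\le\sum_j\mathbf E[(Z-Z_j)^2]$.

An *allocation* is a symmetric family $\pi_i\ge0$ with $\sum_i\pi_i\le1$. It defines a convex rule, which answers with probability $\sum_i\pi_i$ and uses $p_i=\pi_i/\sum_j\pi_j$.

**Property 1.** *If an allocation satisfies*

$$n\,\mathbf E[\pi_1\mid X_1]=r\,w(X_1)\quad\text{almost surely}\tag{5}$$

*for some $r>0$, then its rule is unbiased, $\Pr(A)=r$, and $A\subseteq\{k>0\}$ almost surely.*

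*Proof.* By symmetry, $\mathbf E[\mathbf 1_A\sum_ip_ih(X_i)]=n\mathbf E[\pi_1h(X_1)]=r\theta$. Taking $h\equiv1$ gives $\Pr(A)=r$. Also, (5) forces $\pi_i=0$ almost surely on $\{X_i\notin F\}$. ∎

*Proof of Theorem 1.* **(a)** For $h\equiv0$, the output is nonnegative with conditional mean zero, so it vanishes almost surely on $A$. For $h=\mathbf 1_S$, the estimator sees the same data as for $h\equiv0$ unless some sample is in $S$. Hence $\Pr(A)f(S)\le1-(1-g(S))^n$. If $w$ is essentially unbounded, then $S=\{w>M\}$ gives $\rho^*\le n/M$ for every $M$.

**(b)** Taking $S=C$ gives $\rho^*\le\rho$. The function $x\mapsto1-(1-x)^n$ is increasing and concave, and it vanishes at zero. It is therefore at least $(1-(1-1/W)^n)\min\{1,Wx\}$. Since $f(S)\le\min\{1,Wg(S)\}$, we obtain

$$\rho^*\ge1-(1-1/W)^n\ge1-e^{-N}.\tag{6}$$

For existence we use an iteration of the kind introduced by Zermelo (1929). Fix $0<r<\rho^*$, let $y_0:=0$, and define

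$$y_{j+1}(x):=\frac{r\,w(x)}{n\,\mathbf E\big[(1+y_j(x)+\sum_{i=2}^ny_j(X_i))^{-1}\big]}.$$

The update preserves order and $y_1\ge y_0$, so the finite functions $y_j$ increase to a limit $y\le\infty$. Multiply the inequality $y_j\le y_{j+1}$ by the denominator, and integrate over $S:=\{y=\infty\}\subseteq F$. This gives

$$\mathbf E\left[\frac{\sum_i\mathbf 1_S(X_i)y_j(X_i)}{1+\sum_iy_j(X_i)}\right]\le rf(S).$$

By bounded convergence, the left side tends to $1-(1-g(S))^n\ge\rho^*f(S)$. Thus $f(S)=0$, and so $g(S)=0$. Passing to the limit in the update shows that $\pi_i=y(X_i)/(1+\sum_ly(X_l))$ satisfies (5).

The allocations form a bounded, closed, convex subset of an $L^2$ space, so this set is weakly compact. The left side of (5) is a bounded linear function of $\pi$. A weak limit along a sequence $r\uparrow\rho^*$ therefore gives an allocation $b$ that satisfies (5) with $r=\rho^*$. This is the *fallback rule*. By setting $b_i=0$ when $X_i$ lies in a suitable null set, we may assume that $n\mathbf E[b_1\mid X_1=x]\le w(x)$ for every $x$.

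**(c)** It suffices to consider $S\subseteq F$. With $x=g(S)$,

$$f(S)\le\min\{Wx,\ 1-w_-(c-x)\}.$$

The right side linearly interpolates the values $0$, $Wx_0$ and $1$ at $x=0$, $x_0$ and $c$. At each of these points, the concave function $1-(1-x)^n$ is at least $\rho$ times the right side. The same then holds on all of $[0,c]$, so $\rho^*\ge\rho$.

It remains to check the condition for large $n$. If $x_0\in\{0,c\}$, it holds with equality for every $n$. Otherwise $x_0>0$ and $Wx_0=1-w_-(c-x_0)<1$, so it holds for all large $n$. ∎

*Proof of Theorem 2.* Each sample passes the test with probability $1/W$, which gives $\Pr(A)$. Condition on $\tau$, and let $m:=n-\tau+1$. The $m$ retained samples are independent, the first with density $f$ and the rest with density $g$. A symmetric statistic $\Phi$ of them therefore has mean $\mathbf E[\bar w\Phi]$, where in this proof the expectation and the bars refer to $m$ i.i.d. samples from $g$. Taking $\Phi=\mathrm{WIS}$ proves unbiasedness.

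Let $Z:=w(h-\theta)$ and $V:=\mathbf E[Z^2]=c\,v(\theta)\le W$. Let $\delta:=1-\bar w$, and let $e:=\bar Z/\bar w$, with $0/0=0$. Then $|e|\le1$ and $e=\bar Z+\bar Z\delta+e\delta^2$. The variance given $\tau$ is

$$\sigma_m^2=\mathbf E[\bar Ze]=\frac Vm+\frac{\mathbf E[Z^2(1-w)]}{m^2}+\mathbf E[\bar Ze\delta^2].$$

If $m\ge W$, then $\mathbf E[\delta^4]\le3W^2/m^2+W^3/m^3\le4W^2/m^2$. By Cauchy–Schwarz, the last term is then at most $2(W/m)\sqrt{V/m}$. The middle term is at most $W^2/m^2$. Hence $\sigma_m\le\sqrt{V/m}+W/m$. This also holds for $m<W$, because $\sigma_m\le\frac12$. It follows that

$$\sigma_m=\frac mn\sigma_m+\frac{\tau-1}n\sigma_m\le\sqrt{\frac Vn}+\frac Wn+\frac{\tau-1}{2n}.$$

Given $A$, the variable $\tau-1$ is a truncated geometric variable, with second moment at most $2W^2$. Since $\mathrm{Var}(\mathrm{AW}\mid A)=\mathbf E[\sigma_m^2\mid A]$, Minkowski's inequality completes the proof. ∎

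*Proof of Theorem 4.* Every convex rule satisfies

$$\sum_i|p_i-a_i|\le2+\Big|\sum_ia_i-1\Big|.\tag{7}$$

If $N$ is below a universal constant $N_0$, the fallback rule therefore suffices. We now assume that $N\ge N_0$, where $N_0\ge8/\eta$.

Suppose that $0\le y\le W$ and $\mathbf E[y]\le1$. Changing two samples moves $\bar y$ by at most $2/N\le\eta/4$. Bernstein's inequality thus gives a universal $\alpha\in(0,1]$ such that

$$\Pr\big(|\bar y-\mathbf E[y]|>\eta/2\ \big|\ X_1,X_2\big)\le2e^{-\alpha N}\tag{8}$$

for all values of $X_1,X_2$. Let $\epsilon:=5e^{-\alpha N}$, and choose $N_0$ large enough that $\epsilon\le\eta/2$. Note that $\epsilon\le\sqrt\epsilon\le K/N$.

**Step 1: the fallback event.** The fallback event and the function $u$ depend on each other, so we construct them together. Let $u_0:=w$, and define

$$B_j:=\{\bar u_j<1-\eta\}\cup\{\bar w>1+\eta\},\qquad u_{j+1}(x):=n\,\mathbf E[b_1\mathbf 1_{B_j^c}\mid X_1=x].$$

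Since $u_1\le u_0$, induction shows that the $u_j$ decrease and the $B_j$ increase. If $\mathbf E[u_j]\ge1-\epsilon$, then (8) gives $\Pr(B_j\mid X_1,X_2)\le4e^{-\alpha N}$, and (6) gives

$$\mathbf E[u_{j+1}]=\mathbf E\Big[\mathbf 1_{B_j^c}\sum_ib_i\Big]\ge\rho^*-\Pr(B_j)\ge1-\epsilon.$$

Both bounds therefore hold for every $j$. Let $u:=\lim_ju_j$, $B:=\bigcup_jB_j$ and $m:=\mathbf E[u]$. The event $B$ is invariant under permutations of the samples. By dominated convergence,

$$u(x)=n\,\mathbf E[b_1\mathbf 1_{B^c}\mid X_1=x],\qquad1-\epsilon\le m\le\Pr(B^c),\qquad\Pr(B\mid X_1,X_2)\le\epsilon.\tag{9}$$

On $B^c$ we have $1-\eta\le\bar u\le\bar w\le1+\eta$. Set $\lambda:=m/\Pr(B^c)\in[1-\epsilon,1]$.

**Step 2: cancelling the bias.** Let $R:=\frac1n\sum_iu(X_i)\gamma_i$. On $B^c$ we have $R\in[(1-\eta)^2,(1+\eta)^2]$, and so $\gamma_i/R\in[0.97,1.04]$. On this event the weights $q_i=u(X_i)\gamma_i/(nR)$ of (2) are well defined. Let $\nu$ be the probability measure with density $ug/m$, and define

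$$\zeta(x):=\frac1\lambda-\mathbf E\Big[\mathbf 1_{B^c}\frac{\gamma_1}R\ \Big|\ X_1=x\Big],$$

$$\Gamma(x,x'):=m\,\frac{n-1}n\,\mathbf E\Big[\mathbf 1_{B^c}\frac{\gamma_1\gamma_2}{R^2}\ \Big|\ X_1=x,X_2=x'\Big].$$

The bounds above, together with $n\ge N_0$, give $|\zeta|\le0.1$ and $|\Gamma-1|\le0.1$. By symmetry, $\Gamma(x,x')=\Gamma(x',x)$ and

$$\int\zeta\,\mathrm d\nu=\frac1\lambda-\frac{\Pr(B^c)}m=0.$$

Consider the operator

$$(Ly)(x):=\int(\Gamma(x,x')-1)\big(y(x)-y(x')\big)\,\nu(\mathrm dx').$$

Its norm is at most $0.2$, both for the supremum norm and on $L^1(\nu)$. Since $\Gamma$ is symmetric, $Ly$ always has $\nu$-mean zero. Thus $s:=\sum_{j\ge0}(-L)^j\zeta$ has $\nu$-mean zero and satisfies $s+Ls=\zeta$. Consequently,

$$\int\Gamma(x,x')\big(s(x)-s(x')\big)\,\nu(\mathrm dx')=\zeta(x),\qquad|s|\le\tfrac18,\qquad\mathbf E[u|s|]\le\tfrac54\mathbf E[u|\zeta|].\tag{10}$$

On $B^c$, define $p_i$ by (2). Equivalently,

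$$p_i=q_i+\sum_{j\ne i}q_iq_j\big(s(X_i)-s(X_j)\big).$$

This adds a sample covariance to the estimate, in the spirit of Hartley and Ross (1954). The $p_i$ sum to one, and they are nonnegative because $|s|\le\frac18$. Moreover,

$$\begin{aligned}
n\,\mathbf E[\mathbf 1_{B^c}p_1\mid X_1=x]&\overset{(a)}=u(x)\Big(\frac1\lambda-\zeta(x)\Big)+u(x)\int\Gamma(x,x')\big(s(x)-s(x')\big)\,\nu(\mathrm dx')\\
&\overset{(b)}=\frac{u(x)}\lambda,
\end{aligned}$$

where **(a)** uses the definitions of $\zeta$ and $\Gamma$ and the fact that the $n-1$ terms with $j\ne1$ have equal conditional means, and **(b)** uses (10).

Let $\pi_i:=b_i\mathbf 1_B+\lambda p_i\mathbf 1_{B^c}$. This is an allocation. By (9),

$$n\,\mathbf E[\pi_1\mid X_1]=\big(\rho^*w(X_1)-u(X_1)\big)+u(X_1)=\rho^*w(X_1).$$

By Property 1, its rule is unbiased and has $\Pr(A)=\rho^*$.

**Step 3: the size of the change.** For any $y$ with $0\le y\le W$,

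$$\|\bar y\|\le\mathbf E[y]+\sqrt{\mathbf E[y]/N}\le2\mathbf E[y]+1/N.\tag{11}$$

Since $\mathbf E[w-u]\le\epsilon$, this gives $\|\overline{w-u}\|\le K/N$. Also $|R-\sum_ia_i|\le2\,\overline{w-u}$, so $\|R-1\|\le\omega+K/N$.

Using $\mathbf E[\gamma_1\mid X_1]=1$, we can write

$$\zeta(X_1)=\Big(\frac1\lambda-1\Big)+\mathbf E[\gamma_1\mathbf 1_B\mid X_1]+\mathbf E\Big[\gamma_1\mathbf 1_{B^c}\Big(1-\frac1R\Big)\ \Big|\ X_1\Big].$$

The first two terms lie in $[0,2\epsilon]$. For any permutation invariant $Y\ge0$, symmetry gives $\mathbf E[u(X_1)\gamma_1Y]=\mathbf E[RY]$. Taking $Y=\mathbf 1_{B^c}|1-1/R|$, we find that

$$\mathbf E[u|\zeta|]\le4\epsilon+\mathbf E|R-1|\le\omega+K/N.$$

By (10) and (11), $\|\overline{u|s|}\|\le K(\omega+1/N)$.

On $B^c$, we pass from $a_i$ to $Rq_i$, then to $q_i$, and then to $p_i$. The triangle inequality gives

$$\sum_i|p_i-a_i|\le2\,\overline{w-u}+|R-1|+3\,\overline{u|s|},$$

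and the right side has norm at most $K(\omega+1/N)$. By (7), the event $A\cap B$ contributes at most $2\sqrt\epsilon+\omega$ to the norm. ∎

We next construct the factors $\gamma_i$. Writing two-fold control variates as sample weights follows Liu and Lee (2017). We add a smooth truncation and a recentering, which keep the factors near one without introducing bias.

**Property 2.** *For $n\ge2$, there are $\gamma_i$ that satisfy the hypotheses of Theorem 4 and such that, for all $0\le h\le1$,*

$$\Big\|\sum_ia_ih(X_i)-\theta\Big\|\le\frac{D(h)}{\sqrt n}+K\frac{W\sqrt d}n.$$

*Proof.* Let the coordinates of $\phi(x)\in\mathbb R^d$ be an orthonormal basis of $\mathcal V$. Let $Q:=\{|\phi|^2\le n\}$, $\psi:=\phi\mathbf 1_Q$ and $\mu:=\mathbf E[\psi]$. Then $\mathbf E[\psi\psi^\top]\preceq I$ and $|\psi|\le\sqrt n$. By Markov's inequality, $g(Q^c)\le d/n$.

Split the indices into sets $I_1,I_2$ with sizes $n_1,n_2\in[n/3,2n/3]$. For $\ell=1,2$, let

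$$\Delta_\ell:=\frac1{n_\ell}\sum_{j\notin I_\ell}\big(\psi(X_j)-\mu\big),\qquad\text{so that}\qquad\mathbf E|\Delta_\ell|^2\le\frac{6d}n.$$

Let $\chi(t):=\frac\eta2\sin(2t/\eta)$. For $i\in I_\ell$, define

$$\gamma_i:=1-\chi\big(\psi(X_i)\cdot\Delta_\ell\big)+\mathbf E\big[\chi\big(\psi(X_i)\cdot\Delta_\ell\big)\mid X_i\big].$$

Then $|\gamma_i-1|\le\eta$ and $\mathbf E[\gamma_i\mid X_i]=1$. Averaging over all splits with these sizes makes the family symmetric. It preserves these two properties and any $L^2$ error bound, so it suffices to analyze one split.

Let $z:=wh$ and $\beta:=\mathbf E[z\psi]$. For $y\in\mathbb R^d$, let $\Psi(y):=\mathbf E[z\,\chi(\psi\cdot y)]$. With $S_\ell:=\frac1{n_\ell}\sum_{i\in I_\ell}z(X_i)(1-\gamma_i)$, we have

$$\sum_ia_ih(X_i)=\bar z-\frac{n_1}nS_1-\frac{n_2}nS_2.\tag{12}$$

Given the samples outside $I_\ell$, the terms of $S_\ell$ are i.i.d. with mean $\Psi(\Delta_\ell)-\mathbf E[\Psi(\Delta_\ell)]$. Since $|\chi(t)|\le|t|$, each term has unconditional second moment at most $W^2\mathbf E|\Delta_\ell|^2$. Hence

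$$\big\|S_\ell-\Psi(\Delta_\ell)+\mathbf E[\Psi(\Delta_\ell)]\big\|^2\le18W^2d/n^2.\tag{13}$$

Now let $\Psi_0(y):=\Psi(y)-\beta\cdot y$. Its gradient vanishes at zero. Its Hessian, $\mathbf E[z\,\chi''(\psi\cdot y)\psi\psi^\top]$, has operator norm at most $M:=2W/\eta$. Thus $|\nabla\Psi_0(y)|\le M|y|$.

Write $\Delta_\ell=\sum_{j\notin I_\ell}\xi_j$, where $\xi_j:=(\psi(X_j)-\mu)/n_\ell$. These vectors are independent and centered, with $\mathbf E[\xi_j\xi_j^\top]\preceq9I/n^2$ and $|\xi_j|^2\le36/n$. In particular, $\mathbf E|\xi_j|^4\le324d/n^3$. Therefore

$$\begin{aligned}
\mathrm{Var}(\Psi_0(\Delta_\ell))&\overset{(a)}\le\sum_j\mathbf E\big[(\Psi_0(\Delta_\ell)-\Psi_0(\Delta_\ell-\xi_j))^2\big]\\
&\overset{(b)}\le\sum_j\Big(2\,\mathbf E\big[(\nabla\Psi_0(\Delta_\ell-\xi_j)\cdot\xi_j)^2\big]+\tfrac12M^2\,\mathbf E|\xi_j|^4\Big)\\
&\overset{(c)}\le n\Big(\frac{18}{n^2}M^2\frac{6d}n+\frac{162M^2d}{n^3}\Big)=\frac{270M^2d}{n^2},
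\end{aligned}$$

where **(a)** is the Efron–Stein inequality, **(b)** is Taylor's theorem, and **(c)** uses the independence of $\xi_j$ and $\Delta_\ell-\xi_j$.

Together with (13), this gives $\|S_\ell-\beta\cdot\Delta_\ell\|\le KW\sqrt d/n$. By (12), $\sum_ia_ih(X_i)$ is then within $KW\sqrt d/n$ in $L^2$ of $\bar z-\beta\cdot(\bar\psi-\mu)$. The latter has mean $\theta$ and standard deviation at most $\|z-\beta\cdot\psi\|/\sqrt n$.

Finally, let $\Pi$ be the orthogonal projection onto $\mathcal V$. Then $\beta\cdot\psi=\mathbf 1_Q\Pi(\mathbf 1_Qz)$, and so

$$\|z-\beta\cdot\psi\|\le\|\mathbf 1_{Q^c}z\|+\|z-\Pi z\|+\|\Pi(\mathbf 1_{Q^c}z)\|\le D(h)+2W\sqrt{d/n}.\qquad∎$$

*Proof of Theorem 3.* If $N<2$, use the fallback rule, whose standard deviation is at most $\frac12\le1/N$. Otherwise, let CU be the rule that Theorem 4 produces from the factors of Property 2.

Since $w\in\mathcal V$, we have $D(1)=0$. Property 2 with $h\equiv1$ therefore gives $\omega\le KW\sqrt d/n$. Combining Theorem 4 with Property 2, we obtain

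$$\|\mathbf 1_A(\mathrm{CU}-\theta)\|\le D(h)/\sqrt n+KW\sqrt d/n.$$

The conditional standard deviation is the left side divided by $\sqrt{\rho^*}$. By (6), $1/\sqrt{\rho^*}\le1+1/(e^N-1)\le1+1/N$. Since $D(h)/\sqrt n\le N^{-1/2}\le1$, inequality (3) follows. ∎

*Proof of Corollary 1.* Inequality (4) is trivial for $N<1$, so let $N\ge1$. Jensen's inequality gives $\mathbf E[k^{-1}\mid k>0]\ge\rho/(nc)$. By (1), for every $t$,

$$\mathrm{sd}(\mathrm{US}_t\mid k>0)\ge\sqrt\rho\,\frac{D(h)}{\sqrt n}\ge\frac{D(h)}{\sqrt n}-e^{-N}.$$

Thus (3) implies (4). The claim about $A$ follows from Property 1.

For the last claims, let $A'\supseteq A$ be either $\{k>0\}$ or the whole sample space, and let $\rho':=\Pr(A')$. Given $A'$, the variable $(\rho'/\rho^*)\mathbf 1_A\mathrm{CU}$ has mean $\theta$ and variance

$$\mathrm{Var}(\mathrm{CU}\mid A)+\Big(\frac{\rho'}{\rho^*}-1\Big)\mathbf E[\mathrm{CU}^2\mid A].$$

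For every $N>0$, the second term is at most $1/(e^N-1)\le2/N^2$. ∎

*Proof of Theorem 5.* The lower bound is a version of the argument of Godambe and Joshi (1965). Let $\sigma^2(T):=\mathrm{Var}(h\mid T)$, $\sigma_i^2:=\sigma^2(T(X_i))$ and $V^*:=\mathbf E[w^2\sigma^2(T)]$. Given the $T(X_i)$ and the auxiliary randomness, the values $h(X_i)$ are independent. The output $Y$ of the rule therefore satisfies

$$\Pr(A)\,\mathrm{Var}(Y\mid A)\ge\mathbf E\Big[\mathbf 1_A\sum_ip_i^2\sigma_i^2\Big].$$

Unbiasedness for the function $w\sigma^2(T)$, followed by Cauchy–Schwarz, gives

$$\big(\Pr(A)V^*\big)^2=\Big(\mathbf E\Big[\mathbf 1_A\sum_ip_iw(X_i)\sigma_i^2\Big]\Big)^2\le nV^*\,\mathbf E\Big[\mathbf 1_A\sum_ip_i^2\sigma_i^2\Big].$$

These two inequalities prove the lower bound.

For the upper bound, fix a dense sequence in the space of square integrable functions of $T$. Let $\mathcal V_n$ be spanned by $w$ and the first $\lfloor\sqrt n\rfloor$ members of this sequence. The objects $b$, $\gamma_i$, $B$, $u$ and $s$ are obtained from $w$ and $\mathcal V_n$ through algebraic operations, integrals and limits, so they depend on the samples only through $T$. As $n\to\infty$,

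$$D(h)^2\to\|wh-\mathbf E[wh\mid T]\|^2=V^*,$$

and $d/n\to0$. Hence (3) gives $\limsup_n n\,\mathrm{Var}(\mathrm{CU}\mid A)\le V^*$. Since $\rho^*\to1$, the lower bound shows that the limit equals $V^*$. ∎

*Proof of Theorem 6.* Let $g$ be uniform on $[0,1]$, and let $S_1,\dots,S_{d-1}$ be disjoint intervals of length $1/(4n)$. Set $w=W$ on these intervals. Elsewhere, let $w$ be the constant that makes $\mathbf E[w]=1$. This constant lies in $[\frac34,1]$ because $n\ge Wd$. Let $\mathcal V$ be spanned by $1$ and the $\mathbf 1_{S_j}$.

For $\sigma\in\{0,1\}^{d-1}$, let $h_\sigma:=\sum_j\sigma_j\mathbf 1_{S_j}$. Then $D(h_\sigma)=0$, and the target mean is $\theta_\sigma=\delta\sum_j\sigma_j$, where $\delta:=W/(4n)$.

Fix the samples and the auxiliary randomness at a point of $A$, and let $Y_\sigma$ be the output for $h_\sigma$. Draw $\sigma$ uniformly, so that the functions $2\sigma_j-1$ are orthonormal. If $S_j$ contains no sample, then $Y_\sigma$ does not depend on $\sigma_j$, and the inner product of $Y_\sigma-\theta_\sigma$ with $2\sigma_j-1$ is $-\delta/2$. By Bessel's inequality,

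$$\mathbf E_\sigma[(Y_\sigma-\theta_\sigma)^2]\ge\frac{\delta^2}4\,\#\{j:S_j\text{ contains no sample}\}.$$

Each $S_j$ contains a sample with probability at most $\frac14$, and hence with probability at most $\frac12$ given $A$. Taking the expectation given $A$, we find that some $\sigma$ has conditional mean squared error at least

$$\frac{(d-1)\delta^2}8\ge\frac{W^2d}{256n^2}.\qquad∎$$
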